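# On convergence rates of optimal solutions of semialgebraic stochastic programs with generic linear costs

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We consider stochastic programs with a compact semialgebraic feasible set and a semialgebraic, locally Lipschitz integrand. No convexity is assumed. Let μ be any probability measure under which a polynomial bound for the local Lipschitz constant has a finite p-th moment, 1 < p < ∞. For almost every linear term added to the objective, we prove that the optimal solution is unique, and that all optimal solutions for all measures ν obeying a fixed moment bound lie within $O(\rho(\mu,\nu)^{1-1/p})$ of it. Here ρ is the Prokhorov metric. The exponent is best possible. It is the exponent known for optimal values, and twice the one obtained from quadratic growth. For bounded Lipschitz constants the estimate is linear up to a logarithmic factor, which cannot be replaced by a constant. The results apply to linear programs with complete fixed recourse and to their approximation by conditional expectations.

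## 1. Introduction

We study the stochastic programs

$$\min\{F_\mu(x)-v^Tx \mid x\in X_0\},\qquad F_\mu(x):=\int_Z g(z,x)\,d\mu, \tag{1.1}$$

where μ is a Borel probability measure on Z and $v\in\mathbb R^m$ is a deterministic cost vector. The following assumption is in force throughout.

**(A)** $X_0\subseteq\mathbb R^m$ is nonempty and compact, $Z\subseteq\mathbb R^r$ is closed and convex, and $g:Z\times\operatorname{conv}X_0\to\mathbb R$. All three are semialgebraic, and for some $L\ge1$, $q\ge0$,

$$|g(z,x)-g(z',x')|\le L\max\{1,|z|,|z'|\}^q\,(|z-z'|+|x-x'|).$$

This includes two-stage linear programs with complete fixed recourse, also with integer first-stage variables. For $1\le p\le\infty$ let $M_p(\mu)$ be the $L^p(\mu)$-norm of $(1+|z|)^q$, and put $\mathcal P_{p,M}:=\{\mu\mid M_p(\mu)\le M\}$. If necessary, we subtract $g(z,x_0)$ from the integrand, with $x_0\in X_0$ fixed. Then $F_\mu$ is finite whenever $M_1(\mu)<\infty$.

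Let $S_\mu(v)$ be the set of global solutions of (1.1). It is contained in the subdifferential of the convex function $v\mapsto\max_{x\in X_0}(v^Tx-F_\mu(x))$. For almost every v it therefore consists of the gradient of this function, which we denote by $x_\mu(v)$.

When μ is replaced by an approximation ν, one would like to bound the error in terms of the Prokhorov distance

$$\rho(\mu,\nu):=\inf\{\varepsilon>0\mid \mu(B)\le\nu(B^\varepsilon)+\varepsilon\ \text{ for all Borel sets } B\},$$

where $B^\varepsilon$ is the ε-neighbourhood of B. For the optimal *values* of programs with complete fixed recourse, Römisch [10] obtained the Hölder exponent $(1-\frac1{2p})(1-\frac1p)$. This was improved to $1-\frac1p$ (see [14], [11]).

Less is known about optimal *solutions*. The usual approach combines a uniform bound for $F_\mu-F_\nu$ with a growth condition (see [11], [12], [9]). Under quadratic growth it halves the exponent. By Alexandrov's theorem, quadratic growth holds for almost every v, so this approach gives the exponent $\frac12(1-\frac1p)$ almost everywhere. The Lipschitz estimates of [16] and [13] require second-order growth or strong convexity, and they use distances between subgradients of the objectives. For random right-hand sides, [13] bounds these by Kolmogorov distances, which ρ controls only under regularity conditions on μ. The Lipschitz estimates of [15] concern approximate solutions, with constants that blow up as the tolerance tends to zero.

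We show that the square root need not be lost. Let $1<p<\infty$. For every $\mu\in\mathcal P_{p,M}$ and almost every v there is a finite constant $C_\mu(v)$ such that

$$|x-x_\mu(v)|\le C_\mu(v)\,\rho(\mu,\nu)^{1-\frac1p}\qquad\text{for all }\nu\in\mathcal P_{p,M},\ x\in S_\nu(v) \tag{1.2}$$

(Theorem 6). On bounded sets of cost vectors, $C_\mu$ satisfies a tail bound that is uniform over $\mathcal P_{p,M}$. For $p=\infty$ the modulus is $\rho\log^{m+2}(2/\rho)$. The measure μ may be discrete or singular, and neither g nor $X_0$ need be convex.

In (1.2) the cost vector is fixed first, and ν is then arbitrary. In particular, ν may depend on v and on the solution, as it does in adaptive discretization. With this order of quantifiers the metric matters: for the $L_1$-Wasserstein and Fortet–Mourier metrics, no exponent above ½ is possible in general, even for almost every v (Remark 11).

Generic linear perturbations of semialgebraic problems are studied in [2] and [6]. Those results do not apply to (1.1), because $F_\mu$ is usually not semialgebraic. In [3] a tame expectation is obtained by restricting the distribution. Here we use instead a property that survives integration against any μ: the oscillations of the gradients lie in convex bodies whose volumes have a small integral.

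Section 2 shows that this property controls global minimizers. Section 3 verifies it and proves (1.2). Section 4 treats complete fixed recourse and sharpness. Several tools are borrowed. Condition (2.1) is a set-valued relative of Hajłasz's pointwise gradient inequality [8]. The order argument in Lemma 1 is standard comparative statics [18]. Combining the area formula with bounds on semialgebraic fibres follows the tradition of [19], and the splitting of a Strassen coupling is taken from [10].

## 2. Global minimizers of families of Lipschitz functions

We write $B(a,\delta)$ for closed Euclidean balls, vol for Lebesgue measure, and $\partial f$ for Clarke's generalized gradient [4]. Recall that $\partial f$ contains all Fréchet subgradients. Also, a partial generalized gradient is contained in the corresponding projection of $\partial f$ [4, Prop. 2.3.16].

Let $\mathcal F$ be a family of locally Lipschitz functions on $\mathbb R^n$ and let $\varepsilon>0$. An *ε-majorant* of $\mathcal F$ assigns to each $x\in\mathbb R^n$ a compact convex set $K(x)=-K(x)\supseteq B(0,1)$ such that

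$$\partial f(y)-\partial f'(y')\subseteq(\varepsilon+|y-x|+|y'-x|)\,K(x)\qquad(f,f'\in\mathcal F;\ x,y,y'\in\mathbb R^n). \tag{2.1}$$

For $\delta\ge\varepsilon$ put

$$K^\delta(x):=\bigcap_{x'\in\mathbb R^n}\Big(1+\frac{2|x-x'|}{\delta}\Big)K(x'). \tag{2.2}$$

By the triangle inequality, $K^\delta$ is a δ-majorant, and $K^\delta(x)\subseteq(1+2|x-\bar x|/\delta)K^\delta(\bar x)$ for all $x,\bar x$. Hence $K^\delta$ is continuous in the Hausdorff metric. In particular, every ε-majorant K contains the continuous ε-majorant $K^\varepsilon$.

**Lemma 1:**

Let $\phi_1,\dots,\phi_k$ be Lipschitz on $I=[-\delta,\delta]$ and put $\omega:=\max_i\phi_i'-\min_i\phi_i'$. Then

$$\int_{\mathbb R}\operatorname{diam}\bigcup_i\operatorname*{argmin}_{t\in I}\,(\phi_i(t)-st)\ ds\le\int_I\omega\,dt .$$

Proof:

Let $\phi_+$ and $\phi_-$ be primitives of $\max_i\phi_i'$ and $\min_i\phi_i'$. For almost every s, the functions $\phi_\pm(t)-st$ have unique minimizers $t_\pm(s)$ on I. If $t<t_+$, then

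$$\phi_i(t_+)-\phi_i(t)\le\phi_+(t_+)-\phi_+(t)<s(t_+-t),$$

so t does not minimize $\phi_i(t)-st$. Points $t>t_-$ are excluded in the same way. The diameter is thus at most $t_-(s)-t_+(s)$, which vanishes for large $|s|$.

The function $t_\pm$ is the derivative of $s\mapsto\max_{t\in I}(st-\phi_\pm(t))$. Its integral over a large symmetric interval is therefore $\phi_\pm(-\delta)-\phi_\pm(\delta)$. Subtracting gives the assertion. □

**Theorem 2:**

For every n there are constants $C_n,\kappa_n\ge1$ with the following property. Let $\mathcal F$ be finite, let K be a continuous ε-majorant of $\mathcal F$, and let $a\in\mathbb R^n$, $\delta\ge\varepsilon$. Put

$$S(v):=B(a,\delta)\cap\bigcup_{f\in\mathcal F}\operatorname*{argmin}_{x\in\mathbb R^n}\,(f(x)-v^Tx),\qquad V:=\{v\mid S(v)\ne\emptyset\}.$$

Then

$$\int_V(\varepsilon+\operatorname{diam}S(v))\,dv\le C_n\,\varepsilon\int_{B(a,\kappa_n\delta)}\operatorname{vol}K(x)\,dx. \tag{2.3}$$

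Proof:

We take $a=0$ and write C for constants depending only on n. The graph of S is compact, so V is compact and $\operatorname{diam}S$ is upper semicontinuous. Each $v\in V$ belongs to $\partial f(y)$ for some $f\in\mathcal F$ and $|y|\le\delta$. By (2.1), $V-V\subseteq5\delta K(x)$ whenever $|x|\le\delta$. Hence

$$\operatorname{vol}V\le C\int_{B(0,\delta)}\operatorname{vol}K(x)\,dx.$$

It remains to estimate the diameters, which we do by induction on n. For $n=1$, condition (2.1) with $y=y'=x$ gives $\omega(x)\le\varepsilon\operatorname{vol}K(x)$, and Lemma 1 proves the claim with $\kappa_1=1$. Now let $n\ge2$, $\kappa:=\kappa_{n-1}$ and $\kappa_n:=29\sqrt n\,\kappa$.

*Step 1: Localization.* By John's theorem there is a centred ellipsoid $\mathcal E$ with $\mathcal E\subseteq K^\delta(0)\subseteq\sqrt n\,\mathcal E$. After a rotation, its semiaxes are $k_1e_1,\dots,k_ne_n$ with $k_i>0$. Put

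$$P(x):=\frac{5n}2\sum_{i=1}^nk_i(|x_i|-\delta)_+^2,\qquad \tilde f:=f+P\quad(f\in\mathcal F).$$

Since $P\ge0$ and P vanishes on $B(0,\delta)$, every point of $S(v)$ is a global minimizer of some $\tilde f(x)-v^Tx$. Moreover, $\nabla P(y)-\nabla P(y')\in5n|y-y'|\,\mathcal E$. By (2.2), the functions $\tilde f$ therefore have the continuous ε-majorant

$$\tilde K(x):=\big(1+5n(1+2|x|/\delta)\big)K(x).$$

On $B(0,\kappa_n\delta)$ we have $\operatorname{vol}\tilde K\le C\operatorname{vol}K$.

The diameter of $S(v)$ is at most the sum of its widths in the n coordinate directions. We estimate the last width $W(v)$; the others are treated identically. Write $x=(u,t)$ and $v=(w,s)$ with $t,s\in\mathbb R$, and let $V'$ be the projection of V onto the w-space.

We claim that for $w\in V'$ and $|t|\le\delta$ the minimum

$$\phi_f(w,t):=\min_{u\in\mathbb R^{n-1}}(\tilde f(u,t)-w^Tu) \tag{2.4}$$

is attained, and only at points with $\|u\|_\infty\le2\delta$. Choose s with $v=(w,s)\in V$. Suppose that $|u_j|=\|u\|_\infty>2\delta$, and put $y=(u,t)$. Since $K^\delta$ is a δ-majorant, $\partial f(y)-v\subseteq(2\delta+|y|)K^\delta(0)$. Hence

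$$|\xi_j-w_j|\le(1+\sqrt n)\,|u_j|\,\sqrt n\,k_j\le2nk_j|u_j|\qquad(\xi\in\partial f(y)).$$

On the other hand, $\partial_jP(y)$ has the sign of $u_j$ and absolute value greater than $\frac52nk_j|u_j|$. So moving $u_j$ slightly towards 0 strictly decreases the function in (2.4). Its minimizers over any larger centred cube thus satisfy $\|u\|_\infty\le2\delta$, which proves the claim.

In particular, $\phi_f$ is continuous, and Lipschitz in t.

*Step 2: Reduction to slices.* Put

$$\omega(w,t):=\max_f\partial_t\phi_f(w,t)-\min_f\partial_t\phi_f(w,t),$$

with $\omega:=0$ where one of the derivatives does not exist. If $(u,t)\in S(w,s)$, then t minimizes some $\phi_f(w,t)-st$ on $[-\delta,\delta]$. Lemma 1 and Fubini's theorem give

$$\int_VW(v)\,dv\le\int_{-\delta}^{\delta}\int_{V'}\omega(w,t)\,dw\,dt. \tag{2.5}$$

Fix t with $|t|<\delta$. Let $K'(u)$ be the projection of $\tilde K(u,t)$ onto the first $n-1$ coordinates. Then $K'$ is a continuous ε-majorant of the functions $\tilde f(\cdot,t)$. The function

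$$\ell(u):=\max\{\alpha\mid\alpha e_n\in\tilde K(u,t)\}$$

is continuous as well. The length of the chords of $\tilde K(u,t)$ parallel to $e_n$ is a concave function on $K'(u)$, with value $2\ell(u)$ at the origin. Comparison with a cone yields

$$\ell(u)\operatorname{vol}K'(u)\le\tfrac n2\operatorname{vol}\tilde K(u,t). \tag{2.6}$$

For $w\in V'$ let $T(w)$ be the set of all minimizers in (2.4), for all $f\in\mathcal F$. Put

$$d(w):=\varepsilon+\operatorname{diam}T(w)\le5\sqrt n\,\delta,\qquad\gamma(w):=\frac{\omega(w,t)}{12\kappa\,d(w)}.$$

Suppose that u attains the minimum (2.4) and that $\partial_t\phi_f(w,t)$ exists. The inequality $\tilde f(u',t')\ge w^Tu'+\phi_f(w,t')$ holds near $(u,t)$, with equality at $(u,t)$. Hence $(w,\partial_t\phi_f(w,t))$ is a Fréchet subgradient of $\tilde f$ at $(u,t)$.

Thus $\omega(w,t)e_n$ is a difference of two generalized gradients at points of $T(w)\times\{t\}$. Applying (2.1) to $\tilde K$, we obtain

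$$\ell(u)\ge\gamma(w)\qquad\text{whenever }u_0\in T(w),\ |u-u_0|\le5\kappa\,d(w). \tag{2.7}$$

All these points u satisfy $|u|<R_0:=28\sqrt n\,\kappa\delta$.

*Step 3: A Whitney covering.* For $\alpha>0$ consider the bounded open set

$$U:=\{u\mid |u|<R_0,\ \ell(u)>\alpha\},$$

and put $\sigma(u):=\operatorname{dist}(u,\mathbb R^{n-1}\setminus U)/(4\kappa)$. Vitali's covering lemma gives points $u_j\in U$, with $\sigma_j:=\sigma(u_j)$, such that the balls $B(u_j,\sigma_j/5)$ are disjoint and the balls $B(u_j,\sigma_j)$ cover U.

The larger balls $B(u_j,2\kappa\sigma_j)$ lie in U. If one of them contains u, then $\frac23\sigma(u)\le\sigma_j\le2\sigma(u)$. By a comparison of volumes, each point therefore lies in at most C of the larger balls.

Let $\gamma(w)>\alpha$ and $u_0\in T(w)$. By (2.7), $B(u_0,5\kappa d(w))\subseteq U$. Choose j with $u_0\in B(u_j,\sigma_j)$. Then $5\kappa d(w)\le(4\kappa+1)\sigma_j$, so that

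$$\varepsilon\le d(w)\le\sigma_j\qquad\text{and}\qquad T(w)\subseteq B(u_j,2\sigma_j).$$

We apply the induction hypothesis to the functions $\tilde f(\cdot,t)$ and to each ball $B(u_j,2\sigma_j)$ with $\sigma_j\ge\varepsilon$. Summation over j gives

$$\int_{\{\gamma>\alpha\}}d(w)\,dw\le C\varepsilon\int_U\operatorname{vol}K'(u)\,du .$$

Integrating over $\alpha\in(0,\infty)$ and using (2.6), we find

$$\int_{V'}\omega(w,t)\,dw\le C\varepsilon\int_{|u|<R_0}\ell(u)\operatorname{vol}K'(u)\,du\le C\varepsilon\int_{|u|<R_0}\operatorname{vol}\tilde K(u,t)\,du.$$

Since $R_0+\delta\le\kappa_n\delta$, inserting this into (2.5) completes the induction. □

## 3. Continuity of optimal solutions in the Prokhorov metric

We use the following facts from semialgebraic geometry [5, Chs. 2, 3, 6, 7].

1. Sets and maps defined by first-order formulas from semialgebraic data are semialgebraic.
2. A semialgebraic multifunction with nonempty values has a semialgebraic selection.
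3. A semialgebraic map on an open set is $C^1$ on an open semialgebraic subset of full measure.
4. The members of a semialgebraic family of sets have a uniformly bounded number of connected components.

Fix $M\ge1$ and $R>0$. In this section C denotes constants that depend only on the data in (A) and on M, R and p. They never depend on a measure or on ε.

Let $\pi_Z$ and π be the metric projections onto Z and $\operatorname{conv}X_0$. Define on $\mathbb R^r\times\mathbb R^m$

$$\bar g(z,x):=g(\pi_Zz,\pi x)+(LM+R+1)\operatorname{dist}(x,X_0).$$

This function is semialgebraic and locally Lipschitz. For $z\in Z$ it is Lipschitz on $B(z,1)\times\mathbb R^m$ with constant

$$\lambda(z):=2L(1+|z|)^q+LM+R+1.$$

Let O be an open semialgebraic set of full measure on which $\bar g$ is $C^1$. For $z\in Z$ and $0<s\le1$ put

$$\Gamma_s(z,x):=\{\nabla_x\bar g(z',x')\mid(z',x')\in O,\ |z'-z|<s,\ |x'-x|<s\},$$

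$$D_s(z,x):=s^{-1}\big(\Gamma_s(z,x)-\Gamma_s(z,x)\big)+\{\xi\mid|\xi|<\lambda(z)\}.$$

Finally, fix $\delta_0\ge1$ with $X_0\subseteq B(0,\delta_0)$, and let Q be the interior of $B(0,\kappa_m\delta_0)$.

**Lemma 3:**

For all $z_1,\dots,z_m\in Z$ and $s_1,\dots,s_m\in(0,1]$,

$$\int_Q\sup\{|\det(\xi_1,\dots,\xi_m)|\mid\xi_i\in D_{s_i}(z_i,x)\}\,dx\le C\,\lambda(z_1)\cdots\lambda(z_m). \tag{3.1}$$

Proof:

For a parameter $\theta=(z,s,\lambda)$ with $\lambda>0$, and for $y=(y^1,\dots,y^5)$, put

$$H_\theta(y,x):=\frac{\bar g(z+sy^1,x+sy^2)-\bar g(z+sy^3,x+sy^4)}{s\lambda}+x^Ty^5.$$

We consider this function on the open set where $x\in Q$, all $|y^k|<1$, and both arguments of $\bar g$ lie in O. There it is $C^1$. If $\lambda=\lambda(z)$, then $|H_\theta|\le C$ and $|\nabla_yH_\theta|\le C$, and the vectors $\lambda\nabla_xH_\theta(y,x)$ run through $D_s(z,x)$ as y varies.

The function

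$$J:=\sup_{y_1,\dots,y_m}\big|\det\big(\nabla_xH_{\theta_1}(y_1,x),\dots,\nabla_xH_{\theta_m}(y_m,x)\big)\big|$$

is finite and semialgebraic in $(\theta_1,\dots,\theta_m,x)$. We have to show that $\int_QJ\,dx\le C$ for $\theta_i=(z_i,s_i,\lambda(z_i))$.

Choose $y_1,\dots,y_m$ as semialgebraic functions of $(\theta_1,\dots,\theta_m,x)$ so that the determinant has absolute value at least $J/2$. For fixed parameters, these functions are $C^1$ on an open set $Q'\subseteq Q$ of full measure. Let $\varphi_{i0}(x):=H_{\theta_i}(y_i(x),x)$, and let $\varphi_{ij}$, $j\ge1$, be the scalar coordinates of $y_i(x)$. On $Q'$ the chain rule gives

$$\nabla_xH_{\theta_i}(y_i(x),x)=\nabla\varphi_{i0}(x)-\sum_{j\ge1}\frac{\partial H_{\theta_i}}{\partial y_j}(y_i(x),x)\,\nabla\varphi_{ij}(x),$$

where $\partial/\partial y_j$ refers to the j-th scalar coordinate. By multilinearity of the determinant,

$$J\le C\sum_\Phi|\det D\Phi|\quad\text{on }Q',$$

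where Φ runs through the finitely many maps $(\varphi_{1j_1},\dots,\varphi_{mj_m}):Q\to[-C,C]^m$.

A point of $Q'$ with $\det D\Phi\ne0$ is isolated in its fibre. The fibres form a semialgebraic family, so each of them contains at most C such points, uniformly in the parameters. The area formula now gives $\int_{Q'}|\det D\Phi|\,dx\le C$. □

Let $U_\varepsilon(\mu)$ be the set of laws of Z-valued random variables $\zeta'$ that satisfy $|\zeta'-\zeta|<\varepsilon$ almost surely for some ζ with law μ.

**Proposition 4:**

Let $M_1(\mu)\le M$ and $0<\varepsilon\le1$. There is a Borel function $\Delta_\varepsilon\ge0$ on $B(0,R)$ with

$$\int_{B(0,R)}\Delta_\varepsilon(v)\,dv\le C\varepsilon\log^m(2/\varepsilon) \tag{3.2}$$

such that, for each $\nu\in U_\varepsilon(\mu)$, we have $|x_\nu-x_\mu|\le\Delta_\varepsilon$ almost everywhere on $B(0,R)$.

Proof:

For $\nu\in U_\varepsilon(\mu)$ put $f_\nu(x):=\int\bar g(z,x)\,d\nu$. The function $F_\nu$ has Lipschitz constant at most LM, so the penalty in $\bar g$ is exact. That is, for $|v|\le R$ the global minimizers of $f_\nu(x)-v^Tx$ on $\mathbb R^m$ form the set $S_\nu(v)$.

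Let $K_s(x)$ be the compact convex set whose support function is the μ-integral of the support functions of $D_s(z,x)$. Put

$$K(x):=2\sum_sK_s(x),$$

where s runs through the numbers $2^{-j}\in[\varepsilon,1]$. There are at most $\log_2(2/\varepsilon)$ of these. We claim that K is an ε-majorant of the family $\{f_\nu\}$.

Fix x and one of these numbers s, and let $h(z,\cdot)$ be the support function of $\Gamma_s(z,x)$. Let $|z'-z|<s$, and let y and $y+te$, $t>0$, have distance less than s from x. Then

$$\bar g(z',y+te)-\bar g(z',y)\le t\,h(z,e).$$

Indeed, this follows for almost all $(z',y)$ by integration along the segment, and for all of them by continuity. Taking expectations, we get $\xi^Te\le\int h(z,e)\,d\mu$ for all $\xi\in\partial f_\nu(y)$ and all e. Consequently,

$$\partial f_\nu(y)-\partial f_{\nu'}(y')\subseteq sK_s(x)\qquad\text{if }|y-x|<s,\ |y'-x|<s.$$

Put $\sigma:=\varepsilon+|y-x|+|y'-x|$. If $\sigma\le1$, we obtain (2.1) by choosing $s\in[\sigma,2\sigma)$. If $\sigma>1$, then (2.1) holds because all generalized gradients lie in the ball of radius $\int\lambda\,d\mu\ge1$, which is contained in $K_1(x)$. This proves the claim.

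Next we estimate the volume of $K(x)$. Let $\xi_1,\dots,\xi_m\in K(x)$ maximize $|\det|$. By Cramer's rule, every point of $K(x)$ has coordinates in $[-1,1]$ with respect to this basis. Hence

$$\operatorname{vol}K(x)\le2^m|\det(\xi_1,\dots,\xi_m)|.$$

Every point of $K_s(x)$ is the μ-integral of a measurable selection of $z\mapsto\overline{\operatorname{conv}}\,D_s(z,x)$ [17, Theorem 1]. The determinant is multilinear, so we may expand it over the sums and integrals and then omit the closed convex hulls. This gives

$$\operatorname{vol}K(x)\le4^m\sum_{s_1,\dots,s_m}\int_{Z^m}\ \sup_{\xi_i\in D_{s_i}(z_i,x)}|\det(\xi_1,\dots,\xi_m)|\ d\mu(z_1)\cdots d\mu(z_m).$$

By Lemma 3, the continuous ε-majorant $K^\varepsilon\subseteq K$ satisfies

$$\int_Q\operatorname{vol}K^\varepsilon(x)\,dx\le C\log^m(2/\varepsilon).$$

Choose $\nu_1=\mu,\nu_2,\dots$ in $U_\varepsilon(\mu)$ such that the $F_{\nu_i}$ are dense in $\{F_\nu\mid\nu\in U_\varepsilon(\mu)\}$ for the uniform norm on $X_0$. Put

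$$\Delta_\varepsilon(v):=\operatorname{diam}\bigcup_iS_{\nu_i}(v).$$

Theorem 2 for the ball $B(0,\delta_0)$ and monotone convergence yield (3.2). Finally, if $\nu\in U_\varepsilon(\mu)$ and $S_\nu(v)$ is a singleton, then its element is a limit of points of the sets $S_{\nu_i}(v)$, by uniform convergence and compactness. This proves the last assertion. □

A Prokhorov perturbation may also move a small mass over a large distance. The next lemma deals with this part. It also turns estimates that hold almost everywhere for each ν into estimates that hold for all ν at once. We write $\operatorname{av}_B$ for the mean value over a ball B.

**Lemma 5:**

Let F and $F'$ be continuous on $X_0$, and let $F'-F$ have Lipschitz constant at most τ, where $\tau>0$. Let $x_F(w)$ be the minimizer of $F(x)-w^Tx$ on $X_0$, which is defined for almost every w. Then, for all $v,a\in\mathbb R^m$ and every minimizer $x'$ of $F'(x)-v^Tx$ on $X_0$,

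$$|x'-a|\le C\operatorname{av}_{B(v,4\tau)}|x_F-a|,$$

where C depends only on m.

Proof:

Let σ be the supremum of $|y-a|$ over all minimizers y of $F(x)-w^Tx$ with $w\in B(v,2\tau)$. Let $\bar x$ be a minimizer for $w=v$. If $x'\ne\bar x$, put $e:=(x'-\bar x)/|x'-\bar x|$ and let $x''$ be a minimizer for $w=v+2\tau e$. With $G(x):=F(x)-v^Tx$ we have

$$G(x')\le G(\bar x)+\tau|x'-\bar x|,\qquad G(\bar x)\le G(x''),\qquad G(x'')\le G(x')+2\tau e^T(x''-x').$$

Adding these gives $e^T(x'-x'')\le\frac12|x'-\bar x|$, and hence $|x'-\bar x|\le2|x''-\bar x|\le4\sigma$. So $|x'-a|\le5\sigma$ in all cases.

Now let $y\ne a$ be a minimizer for some $w\in B(v,2\tau)$. Optimality implies $(x_F(w')-y)^T(w'-w)\ge0$. Therefore $|x_F(w')-a|\ge\frac12|y-a|$ whenever the angle between $w'-w$ and $y-a$ is at most $\pi/3$. The points $w'\in B(w,2\tau)$ with this property fill a fixed fraction of $B(v,4\tau)$. Thus $\sigma\le C\operatorname{av}_{B(v,4\tau)}|x_F-a|$. □

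For $0<t\le1$ put

$$\psi_p(t):=t^{1-1/p}\quad(1<p<\infty),\qquad\psi_\infty(t):=t\log^{m+2}(2/t),$$

and let $\psi_p(0):=0$.

**Theorem 6:**

Assume (A), and let $1<p\le\infty$, $M\ge1$, $R>0$. There is a constant C such that the following holds for every $\mu\in\mathcal P_{p,M}$.

(a) For $0<\varepsilon\le1$, the worst-case error

$$e_\varepsilon(v):=\sup\{|x-x_\mu(v)|\mid x\in S_\nu(v),\ \nu\in\mathcal P_{p,M},\ \rho(\mu,\nu)<\varepsilon\}$$

has a Borel majorant on $B(0,R)$ whose integral is at most $C\big(\varepsilon^{1-1/p}+\varepsilon\log^m(2/\varepsilon)\big)$.

(b) There is a Borel function $C_\mu:B(0,R)\to[0,\infty]$ with

$$\operatorname{vol}\{v\mid C_\mu(v)>t\}\le C/t\qquad(t>0)$$

and the following property. Whenever $C_\mu(v)<\infty$, problem (1.1) has a unique solution, and

$$|x-x_\mu(v)|\le C_\mu(v)\,\psi_p(\rho(\mu,\nu))\qquad\text{for all }\nu\in\mathcal P_{p,M},\ x\in S_\nu(v). \tag{3.3}$$

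Proof:

We use Proposition 4 with the radius $R':=R+8LM$.

Let $\nu\in\mathcal P_{p,M}$ and $\rho(\mu,\nu)<\varepsilon\le1$. By Strassen's theorem [17], there are random variables ζ, ζ′ with laws μ, ν such that the event $N:=\{|\zeta-\zeta'|\ge\varepsilon\}$ has probability at most ε. Let $\tilde\nu$ be the law of the variable that equals ζ on N and ζ′ elsewhere. Then $\tilde\nu\in U_\varepsilon(\mu)$. By (A) and Hölder's inequality, $F_\nu-F_{\tilde\nu}$ has Lipschitz constant at most

$$L\,E\big[\big((1+|\zeta|)^q+(1+|\zeta'|)^q\big)1_N\big]\le2LM\varepsilon^{1-1/p}=:\tau .$$

We apply Lemma 5 with $F=F_{\tilde\nu}$, $F'=F_\nu$ and $a=x_\mu(v)$, and then Proposition 4. The resulting bound does not involve ν. Thus, at every $v\in B(0,R)$ where $x_\mu(v)$ is defined,

$$e_\varepsilon(v)\le C\,I_\varepsilon(v)+C\operatorname{av}_{B(v,4\tau)}|x_\mu-x_\mu(v)|,\qquad I_\varepsilon(v):=\operatorname{av}_{B(v,4\tau)}\Delta_\varepsilon. \tag{3.4}$$

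By (3.2) and Fubini's theorem,

$$\int_{B(0,R)}I_\varepsilon\,dv\le C\varepsilon\log^m(2/\varepsilon). \tag{3.5}$$

The map $x_\mu$ is the gradient of a convex function and takes values in $X_0$. Its distributional derivative is therefore a positive semidefinite matrix-valued measure [7, §6.3]. Let β be the total variation measure of this derivative, restricted to $B(0,R')$. Testing the trace against a cut-off function shows that β has mass at most C. The pointwise Poincaré inequality for functions of bounded variation [1, Lemma 3.81] gives, for almost every $v\in B(0,R)$ and all $0<s\le8LM$,

$$\operatorname{av}_{B(v,s)}|x_\mu-x_\mu(v)|\le Cs\int_0^1\frac{\beta(B(v,ts))}{(ts)^m}\,dt\le Cs\,\beta^*(v). \tag{3.6}$$

Here $\beta^*$ is the Hardy–Littlewood maximal function of β. The integral of the middle expression over v is at most Cs. Together with (3.4) and (3.5), this proves (a).

For (b), put $\varepsilon_k:=2^{-k}$ and

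$$C_\mu(v):=C'\Big(1+\beta^*(v)+\sum_{k\ge0}\frac{I_{\varepsilon_k}(v)}{\psi_p(\varepsilon_k)}\Big),$$

with a sufficiently large constant $C'$. On the null set where $x_\mu$ is undefined or (3.6) fails, put $C_\mu:=\infty$. By (3.5), the series has integral at most

$$C\sum_{k\ge0}\frac{\varepsilon_k(k+1)^m}{\psi_p(\varepsilon_k)}<\infty.$$

Markov's inequality and the weak-type estimate for $\beta^*$ give the tail bound.

If $\varepsilon_{k+1}\le\rho(\mu,\nu)<\varepsilon_k$, then (3.3) follows from (3.4) and (3.6), because

$$\varepsilon_k^{1-1/p}\le C\psi_p(\varepsilon_k)\qquad\text{and}\qquad\psi_p(\varepsilon_k)\le2\psi_p(\rho(\mu,\nu)).$$

The case $\rho(\mu,\nu)=1$ follows from the boundedness of $X_0$, and the case $\nu=\mu$ is trivial. □

**Corollary 7:**

Assume (A), and let $1<p\le\infty$ and $\mu\in\mathcal P_{p,M}$. For almost every v and every local minimizer $\bar x$ of (1.1), there is a constant $\bar C$ with the following property. If $\nu\in\mathcal P_{p,M}$ is sufficiently close to μ, then the problem for ν has a local minimizer within distance $\bar C\psi_p(\rho(\mu,\nu))$ of $\bar x$.

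Proof:

Apply Theorem 6, for all integers R, to the countably many nonempty sets $X_0\cap B$, where B is a closed ball with rational centre and radius. Some such B contains $\bar x$ in its interior and has $\bar x$ as a global minimizer on $X_0\cap B$. For ν close to μ, the minimizers on $X_0\cap B$ lie in the interior of B by (3.3). They are therefore local minimizers on $X_0$. □

**Remark 8:**

The four facts listed at the beginning of this section hold in every o-minimal expansion of the real field [5]. Hence the results remain valid if "semialgebraic" in (A) is replaced by "definable in such a structure". This admits, for instance, logistic losses. The proof gives no useful numerical value for C, and the exceptional set of cost vectors depends on μ.

## 4. Application to two-stage linear programs, and sharpness of the rates

As in [10], let $z=(a,b,c,A)$ and

$$g(z,x):=c^Tx+\eta(a,b-Ax),\qquad\eta(a,h):=\min\{a^Ty\mid Wy=h,\ y\ge0\}. \tag{4.1}$$

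The matrix W is fixed and the recourse is complete, that is, the system $Wy=h$, $y\ge0$ is solvable for every h. The set Z is the polyhedral cone of all z for which $W^Tu\le a$ is solvable. The vector v in (1.1) now simply shifts the first-stage cost c.

**Theorem 9:**

Let g be given by (4.1), let $X_0$ be nonempty, compact and semialgebraic, and let $\int|z|^{2p}d\mu<\infty$ for some $1<p<\infty$. Then, for almost every v, problem (1.1) has a unique solution, and for each $M'>0$ there is a constant $C_0$ such that

$$\sup_{x\in S_\nu(v)}|x-x_\mu(v)|\le C_0\,\rho(\mu,\nu)^{1-\frac1p}\qquad\text{whenever }\int|z|^{2p}d\nu\le M'.$$

If only b is random and only its law is perturbed, the estimate holds with the modulus $\psi_\infty$ and without any moment condition.

Proof:

The domain of η is convex. It is covered by the finitely many polyhedral cones on which a given basis of W is primal and dual feasible, and η is bilinear on each of them. Thus η is semialgebraic, and integration along segments gives

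$$|\eta(a,h)-\eta(a',h')|\le C\big(\max\{|h|,|h'|\}\,|a-a'|+\max\{|a|,|a'|\}\,|h-h'|\big).$$

So (A) holds with $q=2$, and with $q=0$ if a, c and A are fixed. Apply Theorem 6 for all sufficiently large integers M and R. □

**Corollary 10:**

Under the assumptions of Theorem 9, for almost every v there is a constant $C_1$ with the following property. Let ζ have law μ, and let $\mu_n$ be the law of the conditional expectation of ζ with respect to an arbitrary finite Borel partition of Z. Then

$$\sup_{x\in S_{\mu_n}(v)}|x-x_\mu(v)|\le C_1\,\rho(\mu,\mu_n)^{1-\frac1p}.$$

Proof:

The measure $\mu_n$ is carried by the convex set Z. By Jensen's inequality, Theorem 9 applies with $M'=1+\int|z|^{2p}d\mu$. □

The constant $C_1$ is the same for all partitions, so these may be refined in response to the solutions already computed.

**Remark 11:**

In the following examples $m=1$ and $X_0=[0,1]$. The first two use the simple recourse function

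$$g(z,x)=a(Ax-b)_+,\qquad z=(a,A,b),\quad a\ge0, \tag{4.2}$$

which is of the form (4.1) with $W=(1,-1)$. Let $\mu_0$ be the law under which $a=A=1$ and b is uniform on $[0,1]$. Then $F_{\mu_0}(x)=x^2/2$, and $x_{\mu_0}(v)=v$ for $0<v<1$. Each example works for every $v\in(0,1)$.

(i) *The exponent $1-1/p$ is best possible.* Let $\nu=(1-\varepsilon)\mu_0+\varepsilon\delta_{(t,t,0)}$ with $t=\varepsilon^{-1/(2p)}$. Then $M_p(\nu)$ stays bounded and $\rho(\mu_0,\nu)\le\varepsilon$. For small ε the solution is $(v-\varepsilon^{1-1/p})/(1-\varepsilon)$. Its distance from v is at least $(1-v)\varepsilon^{1-1/p}$.

(ii) *The Prokhorov metric cannot be replaced by the $L_1$-Wasserstein metric.* Move the mass of $\{v\le b\le v+h\}$ to $b=v+h$. The Wasserstein distance is $h^2/2$, and $v+h$ becomes a solution. The same example applies to the Fortet–Mourier metrics, since the supports are bounded.

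(iii) *Semialgebraicity cannot be omitted.* On $Z=[0,1]$ let

$$g(0,x)=x^2,\qquad g(4^{-k},x)=x^2+4^{-k}\sin(2^kx)\quad(k\ge0),$$

and interpolate linearly in z. Then g is Lipschitz and $1\le\partial_x^2g\le3$. Replacing $\delta_0$ by $\delta_{4^{-k}}$ moves the solution $v/2$ by at least $\frac13\,2^{-k}|\cos(2^{k-1}v)|$ for large k. The cosine has absolute value at least ½ for one of any two consecutive values of k. So no exponent above ½ holds.

(iv) *Discontinuous integrands, such as those of integer recourse, must be excluded.* Let $g(z,x)=x^2/2+1_{\{x>z\}}$, $\mu=\delta_1$ and $\nu=(1-\varepsilon)\mu+\varepsilon\delta_{v-\sqrt\varepsilon}$. For small ε the solution moves from v to $v-\sqrt\varepsilon$.

It remains to ask whether $\psi_\infty(t)$ can be replaced by t. It cannot, although we do not claim that the power of the logarithm is optimal.

**Proposition 12:**

For problem (4.2) there is a compactly supported measure μ such that, for almost every $v\in(0,\frac12)$,

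$$\limsup_{\varepsilon\to0}\ \frac{\operatorname{dist}(x_\mu(v),S_{\mu^\varepsilon}(v))}{|\varepsilon|}=\infty.$$

Here $\mu^\varepsilon$ is obtained from μ by adding $\varepsilon\in\mathbb R$ to b, so that $\rho(\mu,\mu^\varepsilon)\le|\varepsilon|$.

Proof:

The measure μ will be a countable mixture. Its i-th component has weight $p_i$, and under it $a=1$, $A=A_i=2^{-k_i}\le1$, and $b/A_i$ has a density $f_i$ on $[0,1]$ with $A_if_i\le1$. One component is $\mu_0$, with weight ½. Then $F_\mu$ is strictly convex on $[0,1]$, and

$$F'_{\mu^\varepsilon}(x)=\sum_ip_iA_i\int_{-\infty}^{x-\varepsilon/A_i}f_i(t)\,dt$$

has Lipschitz constant at most 1 in x.

Let $0<x<1$ and $v=F'_\mu(x)$. For small $\varepsilon>0$, any solutions $x^\pm\in S_{\mu^{\pm\varepsilon}}(v)$ are interior points. Hence

$$|x^+-x|+|x^--x|\ge F'_{\mu^{-\varepsilon}}(x)-F'_{\mu^{\varepsilon}}(x).$$

Let $E_nf(x)$ denote the mean of f over the dyadic interval of length $2^{-n}$ that contains x. For $\varepsilon=2^{-j}$ we obtain

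$$\frac{|x^+-x|+|x^--x|}{\varepsilon}\ge\sum_{i:\,k_i\le j}p_i\,E_{j-k_i}f_i(x). \tag{4.3}$$

For each $l\ge1$ we now construct a block of N components, each of weight $2^{-l-1}/N$. Put

$$H:=4^l,\qquad N:=8^H,\qquad T:=(H+1)^N,\qquad n_0:=0.$$

For $i=1,\dots,N$, inspect the binary digits of x at the positions

$$(i-1)T+n_{i-1}+s(H+1)^{N-i},\qquad s=1,\dots,H. \tag{4.4}$$

Let $G_i\in\{0,\dots,H\}$ be the length of their initial run of ones, and put

$$n_i:=n_{i-1}+G_i(H+1)^{N-i},\qquad f_i:=2^H1_{\{G_i=H\}},\qquad k_i:=H+(N-i)T.$$

The positions (4.4) lie strictly between $(i-1)T$ and $iT$, and they are determined by the first $(i-1)T$ digits. Under Lebesgue measure the $G_i$ are therefore independent, with $P(G_i\ge s)=2^{-s}$ for $0\le s\le H$. In particular, $f_i$ is a density and $A_if_i\le1$.

Given x, choose $j:=H+(N-1)T+n_N$. Then $j-k_i=(i-1)T+n_N$. Since $0\le n_N-n_i<(H+1)^{N-i}$, exactly the first $G_i$ positions in (4.4) are at most $j-k_i$, and the digits there are ones. Hence

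$$E_{j-k_i}f_i(x)=2^{G_i}\qquad(i=1,\dots,N).$$

The variables $2^{G_i}$ have mean $H/2+1$ and variance at most $4^H$. By Chebyshev's inequality, their average is at least $H/2$ outside a set of measure at most $2^{-H}$. By the Borel–Cantelli lemma, for almost every x and all large l, the right-hand side of (4.3) is at least $2^{l-2}$ for some $j\ge4^l$.

Finally, $F'_\mu$ is Lipschitz and its range contains $[0,\frac12]$. The exceptional points x therefore correspond to a null set of cost vectors v. □
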